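# Chasing Convex Functions of Positive Definite Matrices with a Polynomial Competitive Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

In convex function chasing, an online learner pays a convex loss in each round and also pays for the distance it moves. In normed spaces, the Steiner point gives a competitive ratio linear in the dimension. Many losses on covariance matrices, however, are convex only along geodesics of the affine-invariant metric, where the linear identities behind the Steiner point fail. We give a deterministic $O(n^{11})$-competitive algorithm for chasing geodesically convex functions of $n\times n$ positive definite matrices. The ratio does not depend on the horizon, the condition numbers of the matrices, or the regularity of the losses. The algorithm plays the Fréchet mean of minimizers of a randomly perturbed work function, with the perturbation centered at that same mean. As a consequence, we obtain a ratio polynomial in the dimension on every irreducible symmetric space of noncompact type, whatever its rank.

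## 1. Introduction

Friedman & Linial (1993) asked whether an online player can follow a sequence of convex sets while moving at most a constant factor farther than necessary. The functional version, also called smoothed online convex optimization, models learning when changing a decision is costly. In a $d$-dimensional normed space, the optimal ratio is now known to be $\Theta(d)$ (Argue et al., 2020; Sellke, 2020; Christianson, 2026).

This theory does not cover the manifold $\mathcal P_n$ of positive definite matrices, on which robust covariance estimation and matrix averaging become convex problems (Wiesel, 2012; Sra & Hosseini, 2015). Curvature already matters in the hyperbolic plane, which $\mathcal P_2$ contains. Start at $i$ in the upper half-plane and request $\{\operatorname{Re}z\ge t\}$ as $t$ increases continuously to $L$. Greedy projection pays $L$, while the optimum pays $\operatorname{arcsinh}L$. Passing to a fixed tangent space does not help, because it destroys convexity and distorts distances exponentially.

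We show that a polynomial ratio is nevertheless possible. Our contributions are the following:

- We define a self-consistent Fréchet mean that takes the place of the Steiner point, and we prove that it exists, is unique, and is stable.
- We show that playing this mean is $O(n^{11})$-competitive on $\mathcal P_n$. Together with the Euclidean lower bound, this shows that the optimal ratio is $n^{\Theta(1)}$.
- We extend the guarantee to convex bodies and to other symmetric spaces of nonpositive curvature, with polynomial dependence on both rank and dimension.

## 2. Related Work

**Chasing Convex Bodies.** Bubeck et al. (2019) proved the first finite ratio in all dimensions, $2^{O(d)}$. Bubeck et al. (2020) applied the Steiner point to nested requests, and Argue et al. (2020) and Sellke (2020) obtained linear ratios in general. Christianson (2026) proved a matching lower bound in every norm. Papazov (2023) studies the role of dimension in general metric spaces. We know of no published ratio for $\mathcal P_n$, $n\ge2$, that depends only on $n$.

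Sellke's functional Steiner point is the closest precedent for our algorithm. We take from it the averaging of minimizers of tilted work functions, the use of Jensen's inequality for service cost, and the use of integration by parts for movement. In a normed space, one family of tilts serves for all time. Ours must travel with the player, and controlling the resulting error is the main part of our proof.

**Optimization on Manifolds.** Riemannian online learning has mostly been studied through regret on bounded domains (Wang et al., 2023; Hu et al., 2023). In first-order optimization, negative curvature provably makes large domains harder (Hamilton & Moitra, 2021; Criscitiello, 2026). Our competitive ratio has no dependence on the size of the domain.

**Sensitivity of Means and Minimizers.** We control our mean by differentiating its stationarity equation, a technique developed for Fréchet means by Lou et al. (2020), following Gould et al. (2016). In our case the averaged points also depend on the mean. We bound this dependence by absorbing small changes of the objective into a random tilt, an idea familiar from objective perturbation (Chaudhuri et al., 2011). Our pointwise estimates are related to the third-derivative bounds for squared distance of Hirai et al. (2023), but we prove them directly.

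## 3. Background

### 3.1 Geometry of Positive Definite Matrices

The facts in this subsection are standard; see Bhatia (2007) and Bridson & Haefliger (1999). We write $N=n(n+1)/2$ for the dimension of $\mathcal P_n$. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants.

**Frames:** A frame at $y\in\mathcal P_n$ is a matrix $L$ with $y=LL^\top$. It represents a tangent vector $v$ by the symmetric matrix $V=L^{-1}vL^{-\top}$. Changing the frame conjugates $V$ by an orthogonal matrix. Hence the operator norm $\|v\|_{\rm op}$ and the Frobenius norm $|[v,\tilde v]|$ of a commutator are well defined.

*Table 1. Operations on $\mathcal P_n$.*

| Operation | Formula |
|---|---|
| Norm of $v$ | $\lVert V\rVert_F$ |
| Geodesic with velocity $v$ | $Le^{rV}L^\top$ |
| Logarithmic map | $\log_xy=x^{1/2}\log(x^{-1/2}yx^{-1/2})x^{1/2}$ |
| Distance | $d(x,y)=\lVert\log(x^{-1/2}yx^{-1/2})\rVert_F$ |

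**Curvature:** The space $\mathcal P_n$ is a Hadamard manifold, and congruences act transitively on it by isometries. Distance is jointly convex, $\log_x$ is 1-Lipschitz, and the volume of balls grows at most exponentially. Convexity always means geodesic convexity.

Let $H_x(y)=-\nabla_x\log_xy$ be the Hessian of $\frac12d(\cdot,y)^2$ at $x$. At $x=I$ it equals $h(\operatorname{ad}\log y)$, where $h(s)=\frac s2\coth\frac s2$ and $(\operatorname{ad}u)w=uw-wu$. In particular,

$$\mathrm{Id}\preceq H_x(y)\preceq(1+d(x,y))\,\mathrm{Id}.\tag{1}$$

**Fréchet mean:** The Fréchet mean of a bounded random point $y$ is the unique $x$ with $\mathbb E\log_xy=0$. Averaging the subgradient inequality at $x$ gives $f(x)\le\mathbb Ef(y)$ for every finite convex $f$.

### 3.2 Convex Function Chasing

**Competitive ratio:** The player starts at $x_0$, which we may take to be $I$. In round $t$ it sees a convex function $f_t:\mathcal P_n\to[0,\infty)$ and then chooses $x_t$. Its cost is

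$$\sum_{t=1}^T\big(f_t(x_t)+d(x_{t-1},x_t)\big).$$

It is $C$-competitive if this is always at most $C\cdot\mathrm{OPT}$, where OPT is the smallest cost of any sequence starting at $x_0$.

**Work function:** Set $W_0=d(I,\cdot)$ and

$$W_t(y)=\min_z\,\{W_{t-1}(z)+f_t(z)+d(z,y)\}.$$

These functions are convex, 1-Lipschitz, and nondecreasing in $t$. Moreover, $\min W_T=\mathrm{OPT}$.

## 4. A Self-Consistent Fréchet Mean

### 4.1 Perturbing the Work Function

We use two auxiliary families of convex functions. Let $b_k(y)$ be the logarithm of the $k$th leading principal minor of $y$, and let $b=(b_1,\dots,b_n)$. If $e^{\lambda_1},\dots,e^{\lambda_n}$ are the eigenvalues of $x^{-1}y$, let

$$G_x(y)=\sum_{i<j}\psi(\lambda_i-\lambda_j),\qquad\psi(s)=\sqrt{1+s^2}.$$

Fix the parameters

$$\kappa=\tfrac18n^{-3/2},\qquad\tau=c_0n^{-9},\qquad\varepsilon=c_1\tau.$$

The absolute constant $c_1\le1$ is specified after Lemma A.1. The absolute constant $c_0$ is then chosen sufficiently small. The constants in Theorem 4.1 and the appendices do not depend on $c_0$.

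For $\theta\in[\kappa,2\kappa]^n$, $|\alpha|\le\tau$, and $\eta\in T_x\mathcal P_n$ with $|\eta|\le\varepsilon$, define

$$U(y)=W_t(y)+\theta\cdot b(y)+\alpha G_x(y)+\langle\eta,\log_xy\rangle,\qquad\varphi_t(x,\theta,\alpha,\eta)=\min_yU(y).\tag{2}$$

The $\eta$ term is the analogue of a linear tilt. It is not convex, but adding $\tau G_x$ makes it so. The much larger $\theta$ term does not depend on $x$. Averaging over it limits the effect of the other two terms.

Lemmas A.1 and B.1 give $|\nabla G_x|\le n^{3/2}$ and $|\nabla b_k|=\sqrt k$. Thus $U-W_t$ is $\frac12$-Lipschitz. All minimizers lie in the ball of radius $2W_t(I)$ about $I$, and $\varphi_t$ is continuous.

### 4.2 Construction of the Mean

From now on, $\theta$ is uniform on $[\kappa,2\kappa]^n$. Let $\mathbb E_0$ average over $\eta$ uniform in the ball of radius $\varepsilon$. Let $\mathbb E_1$ average with density $\frac{N+2}2(1-|\eta|^2/\varepsilon^2)$ relative to that uniform law. For Lipschitz $k$, integration by parts gives

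$$\mathbb E_0[\eta\,k(\eta)]=\frac{\varepsilon^2}{N+2}\,\mathbb E_1[\nabla k(\eta)].\tag{3}$$

The function $\varphi_t$ is concave in $\eta$. Wherever it is differentiable, the minimizer $y$ in (2) is unique and $\nabla_\eta\varphi_t=\log_xy$. Write $y_t(x,\theta,\eta)$ for this minimizer when $\alpha=\tau$. By (3), we obtain a continuous vector field with two descriptions:

$$\mathcal V_t(x)=\mathbb E_\theta\mathbb E_1\log_xy_t(x,\theta,\eta)=\frac{N+2}{\varepsilon^2}\,\mathbb E_\theta\mathbb E_0[\eta\,\varphi_t(x,\theta,\tau,\eta)].\tag{4}$$

A zero of $\mathcal V_t$ is the Fréchet mean of the minimizers that it generates.

> **Algorithm 1. Self-consistent Fréchet mean**
>
> **Inputs:** $x_0=I$ and requests $f_1,f_2,\dots$
>
> For each $t$, update $W_t$ and play the unique $x_t$ with $\mathcal V_t(x_t)=0$.

### 4.3 Differentiating with Respect to the Base Point

The natural potential is the average of $\varphi_t(x,\theta,\tau,\eta)$. Moving $x$ changes it at a rate of first order in $\tau$, which is too large to absorb. We cancel this first-order change by adding a second, nonconvex problem in which $G_x$ has the opposite sign:

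$$\Lambda_t(x)=\mathbb E_\theta\mathbb E_0\,\varphi_t(x,\theta,\tau,\eta)+\mathbb E_\theta\,\varphi_t(x,\theta,-\tau,0).\tag{5}$$

Both terms are nondecreasing in $t$. The second is used only in the analysis.

**Theorem 4.1.** *For every $t$, the following hold.*

1. *Along every unit-speed geodesic $x(s)$, the function $\langle\mathcal V_t(x(s)),\dot x(s)\rangle+s/2$ is nonincreasing.*
2. *The potential $\Lambda_t$ is $\delta$-Lipschitz, where $\delta=O(n^7\tau^2)$.*

*Proof.* See Appendix D, which uses the estimates of Appendices A–C. ∎

**Corollary 4.2.** *The field $\mathcal V_t$ has a unique zero $x_t$, and $d(x,x_t)\le2|\mathcal V_t(x)|$ for every $x$.*

*Proof.* By Theorem 4.1(1), the field points strictly inward on every sufficiently large sphere about $I$. It therefore has a zero, by Brouwer's theorem in normal coordinates. Applying Theorem 4.1(1) along the geodesic from $x$ to this zero gives the inequality, and hence uniqueness. ∎

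## 5. Competitive Ratio

**Theorem 5.1.** *Algorithm 1 has movement cost $O(n^{11})\,\mathrm{OPT}$ and service cost $O(n^2)\,\mathrm{OPT}$. In particular, it is $O(n^{11})$-competitive on $\mathcal P_n$.*

*Proof.* Write $M=\sum_td(x_{t-1},x_t)$.

(1) **Bounding the potential:** At time zero, every minimizer in (2) is $I$. Hence $\mathcal V_0(x_0)=0$ and $\Lambda_0\equiv0$.

Let $y^*$ minimize $W_T$, so that $d(I,y^*)\le\mathrm{OPT}$. Substitute $y^*$ in both terms of (5). The $G_x$ terms cancel and the $\eta$ term has mean zero, which gives $\Lambda_T\le3\,\mathrm{OPT}$. Telescoping and using Theorem 4.1(2), we obtain

$$\max\Big\{\sum_t(\Lambda_t-\Lambda_{t-1})(x_{t-1}),\ \sum_t(\Lambda_t-\Lambda_{t-1})(x_t)\Big\}\le3\,\mathrm{OPT}+\delta M.\tag{6}$$

(2) **Movement cost:** We have $\mathcal V_{t-1}(x_{t-1})=0$ and $\varphi_t\ge\varphi_{t-1}$. Corollary 4.2 and the second formula in (4) give

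$$d(x_{t-1},x_t)\le2|(\mathcal V_t-\mathcal V_{t-1})(x_{t-1})|\le\frac{2(N+2)}\varepsilon(\Lambda_t-\Lambda_{t-1})(x_{t-1}).$$

The quantity $2(N+2)\delta/\varepsilon$ is $O(n^9\tau)$, so it is at most $\frac12$ when $c_0$ is small. Summing and applying (6) yields

$$M\le\frac{12(N+2)}\varepsilon\,\mathrm{OPT}=O(n^{11})\,\mathrm{OPT},\qquad\delta M\le3\,\mathrm{OPT}.$$

(3) **Service cost:** Let $y=y_t(x_t,\theta,\eta)$, and let $z$ attain the minimum defining $W_t(y)$. Then $W_t(z)\le W_t(y)-d(y,z)$. Since $U-W_t$ is $\frac12$-Lipschitz, minimality of $y$ forces $z=y$. It follows that

$$f_t(y)=W_t(y)-W_{t-1}(y)\le(\varphi_t-\varphi_{t-1})(x_t,\theta,\tau,\eta).$$

The point $x_t$ is the Fréchet mean of $y$, and the density defining $\mathbb E_1$ is at most $(N+2)/2$. Therefore

$$f_t(x_t)\le\mathbb E_\theta\mathbb E_1f_t(y)\le\tfrac{N+2}2(\Lambda_t-\Lambda_{t-1})(x_t).$$

By (6), the total service cost is at most $3(N+2)\,\mathrm{OPT}$. ∎

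## 6. Case Studies

### 6.1 Convex Bodies and Constrained Domains

**Corollary 6.1.** *The ratio $O(n^{11})$ holds on every closed convex set $C\subseteq\mathcal P_n$, for lower semicontinuous convex requests $f_t:C\to[0,\infty]$ that are finite somewhere. In particular, it holds for convex body chasing.*

*Proof.* Run Algorithm 1 on the finite convex functions

$$\tilde f_t(x)=\min_{z\in C}\{f_t(z)+2d(x,z)\},$$

and play a minimizer $z_t$ associated with $x_t$. The extra movement is at most $2\sum_td(x_t,z_t)$, which is already included in $\sum_t\tilde f_t(x_t)$. Since $\tilde f_t\le f_t$ on $C$, the modified instance has no larger optimum. ∎

This reduction applies to any algorithm on $\mathcal P_n$. The diagonal matrices form a convex copy of $\mathbb R^n$, where the competitive ratio is $\Omega(n)$ (Christianson, 2026, Theorem 1). The optimal deterministic ratio on $\mathcal P_n$ is therefore $n^{\Theta(1)}$.

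### 6.2 Symmetric Spaces

A symmetric Hadamard manifold splits as $\mathbb R^k\times\mathcal M_1\times\dots\times\mathcal M_j$, with each $\mathcal M_i$ irreducible of noncompact type. The distance on $\mathcal M_i$ is a multiple $s_i$ of the distance defined by its Killing form. Put $\chi=\max s_i/\min s_i$, with $\chi=1$ if $j=0$.

**Corollary 6.2.** *A $d$-dimensional symmetric Hadamard manifold admits an $O(\chi d^{22})$-competitive algorithm. If it is irreducible, the ratio is $O(d^{22})$.*

*Proof.* The map $gK\mapsto\operatorname{Ad}(g)\operatorname{Ad}(g)^\top$ embeds $\mathcal M_i$ as a complete totally geodesic submanifold of $\mathcal P_{m_i}$, where $m_i$ is the dimension of its isometry group (Eberlein, 1996). It multiplies Killing distances by two. The Euclidean factor embeds diagonally.

Block diagonal matrices therefore embed the product in $\mathcal P_m$, with $m=k+\sum m_i\le d(d+1)/2$, after each factor is rescaled. Rescaling factors preserves geodesics, and hence convexity. A common scale can be absorbed into the losses, and the remaining distortion is at most $\chi$. Now apply Corollary 6.1. ∎

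Smaller embeddings give better exponents. For example, the Siegel upper half-space of degree $n$ embeds in $\mathcal P_{2n}$, giving ratio $O(n^{11})$.

## 7. Conclusion and Future Work

We have shown that geodesically convex functions of positive definite matrices can be chased with a polynomial competitive ratio. The proof lets the Steiner perturbation follow the player and cancels the cost of moving it with a second potential.

We have not optimized the exponent, and we make no claim about running time. It also remains to decide whether polynomial dependence on dimension can be kept while removing the factor $\chi$ for products with very different curvatures.

## A. Explicit Derivatives of the Logarithmic Map

Fix $x$ and a unit vector $w\in T_x\mathcal P_n$. We consider the following functions of $y$:

$$G=G_x(y),\qquad u=\log_xy,\qquad F=\langle\nabla_xG_x(y),w\rangle,\qquad Z=H_x(y)w.$$

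A *test function* is either $g=G$ or $g=\langle e,u\rangle$ for a unit vector $e$. Primes denote derivatives along a geodesic $y(r)$ with velocity $v$.

**Lemma A.1.** *At every point, the following hold.*

- **(a)** $0\le G''\le2n|v|^2$.
- **(b)** $|F|\le n^{3/2}$ *and* $(F')^2\le nG''$.
- **(c)** $|u''|\lesssim G''$, $\ |\langle Z',u'\rangle|\lesssim G''$, *and* $|Z'|\le\sqrt n\,|v|$.
- **(d)** *Every test function satisfies* $|\nabla g|\le n^{3/2}$, $\ \|\nabla g\|_{\rm op}\le n$, *and* $|[v,\nabla g]|\lesssim n\sqrt{G''}$.

*Proof.* By congruence, take $x=I$ and $y=\operatorname{diag}(e^{\lambda_i})$, and use the frame $y^{1/2}$. The function $G$ is smooth, since it equals $\tilde G(u)=\frac12\operatorname{Tr}\psi(\operatorname{ad}u)-\frac n2$. By continuity, we may assume that the $\lambda_i$ are distinct.

Let $V^\circ$ be the off-diagonal part of $V$, and put

$$\lambda_{ij}=\lambda_i-\lambda_j,\qquad\gamma_i=\sum_k\psi'(\lambda_{ik}),\qquad\sigma_{ij}=\frac{\lambda_{ij}/2}{\sinh(\lambda_{ij}/2)}\le1,$$

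with $\sigma_{ii}=1$.

(1) **The Hessian of $G$:** Second-order eigenvalue perturbation for $y^{1/2}e^{rV}y^{1/2}$ gives $\lambda_i'=V_{ii}$ and $\lambda_i''=\sum_{j\ne i}\coth(\lambda_{ij}/2)V_{ij}^2$. Hence

$$G''=\sum_{i<j}\psi''(\lambda_{ij})(V_{ii}-V_{jj})^2+\sum_{i<j}(\gamma_i-\gamma_j)\coth(\lambda_{ij}/2)V_{ij}^2.\tag{7}$$

For $s=\lambda_{ij}>0$, we have $2\psi'(s)\le\gamma_i-\gamma_j\le n\min(s,2)$. Also $\max(1,2/s)\le\coth(s/2)\le1+2/s$. The coefficients in the second sum therefore lie in $[1,4n]$. Since $0\le\psi''\le1$, this proves (a).

Moreover, $\sigma_{ij}^2\lesssim(1+\lambda_{ij}^2)^{-3/2}=\psi''(\lambda_{ij})$, so

$$\|V^\circ\|_F^2+\max_{i,j}\sigma_{ij}^2(V_{ii}-V_{jj})^2\lesssim G''.\tag{8}$$

(2) **The derivative of $F$:** We have $F=-\sum_i\gamma_iw_{ii}=-\langle\nabla\tilde G(u),w\rangle$ and $|\gamma_i|\le n$. This bounds $|F|$.

The Euclidean Hessian of $\tilde G$ is the form (7) with $2/\lambda_{ij}$ in place of $\coth(\lambda_{ij}/2)$. It is positive semidefinite and has norm at most $n$. Since $u'_{ij}=\sigma_{ij}V_{ij}$, its value on $u'$ is at most $G''$. Cauchy–Schwarz applied to $F'=-\nabla^2\tilde G(w,u')$ proves (b).

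(3) **The second derivative of $u$:** For $z\in\mathbb R$, let $D$ and $E$ be the diagonal matrices with entries

$$D_i=\frac1{2\cosh((z-\lambda_i)/2)},\qquad E_i=\tanh((z-\lambda_i)/2).$$

Expand $\log A=\int_0^\infty((1+p)^{-1}-(A+p)^{-1})\,dp$ at $A=y^{1/2}e^{rV}y^{1/2}$, and substitute $p=e^z$. This gives

$$u'=\int DVD\,dz,\qquad u''=\int DVEVD\,dz.$$

Put $c_{ikj}=\int D_iE_kD_j\,dz$. Then $|c_{ikj}|\le\int D_iD_j\,dz=\sigma_{ij}$. Reflecting $z$ about $(\lambda_i+\lambda_j)/2$ shows that

$$c_{iii}=0,\qquad c_{iij}=-c_{ijj}=-c_{jji},\qquad c_{iji}=-c_{jij}.\tag{9}$$

Consequently,

$$u''_{ij}=\sum_{k\notin\{i,j\}}c_{ikj}V_{ik}V_{kj}+c_{iij}V_{ij}(V_{ii}-V_{jj}).$$

The first part has Frobenius norm at most $\|V^\circ\|_F^2$. The second has norm at most $\|V^\circ\|_F\max\sigma_{ij}|V_{ii}-V_{jj}|$. By (8), $|u''|\lesssim G''$.

(4) **The mixed derivative:** Let a dot denote differentiation in $x$ along $w$. Since $\nabla_wu=-Z$, we have $\langle Z',u'\rangle=-\frac12\partial_w|u'|^2$. At a general base point,

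$$|u'|^2=\operatorname{tr}(x\Omega x\Omega),\qquad\Omega=\int_0^\infty(y+px)^{-1}v\,(y+px)^{-1}dp.$$

At $x=I$, we have $\Omega=u'$ and

$$\dot\Omega=-\tfrac12\int\big((I+E)wDVD+DVDw(I+E)\big)\,dz.$$

The terms without $E$ cancel the derivatives of the explicit factors $x$. We are left with

$$\langle Z',u'\rangle=\int\operatorname{tr}(u'EwDVD)\,dz=\sum_{k,j}w_{kj}\sum_i\sigma_{ik}c_{ikj}V_{ik}V_{ij}.$$

The terms with $i\notin\{k,j\}$ total at most $\|V^\circ\|_F^2$ in absolute value. By (9), the other terms sum to

$$\sum_{k<j}w_{kj}V_{kj}(V_{kk}-V_{jj})(c_{kkj}+\sigma_{kj}c_{kjk}).$$

The last factor has absolute value at most $2\sigma_{kj}$. Thus (8) gives $|\langle Z',u'\rangle|\lesssim G''$.

The function $h$ is $\frac12$-Lipschitz, and hence is $\frac12$-Lipschitz on self-adjoint operators in Hilbert–Schmidt norm. Since $\|\operatorname{ad}u'\|_{\rm HS}\le\sqrt{2n}\,|u'|$, we get $|Z'|\le\sqrt n\,|v|$. This completes (c).

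(5) **Gradients and commutators:** The gradient of $G$ is $\operatorname{diag}(\gamma_i)$. Its commutator with $V$ has norm at most $2n\|V^\circ\|_F$.

The gradient of $\langle e,u\rangle$ has entries $\sigma_{ij}e_{ij}$ and norm at most one. Its commutator with $V$ has norm at most $2\|V^\circ\|_F+\max\sigma_{ij}|V_{ii}-V_{jj}|$. Now (8) proves (d). ∎

We fix $c_1\le1$ so that $c_1|u''|\le G''/2$. For $|\eta|\le\varepsilon$, this ensures

$$(\tau G+\langle\eta,u\rangle)''\ge\tfrac\tau2G''.\tag{10}$$

## B. Comparison with the Principal Minors

In this section we compare increments of test functions with increments of the $b_k$. Put $b_0=0$, $\rho_i=b_i-b_{i-1}$, and $B=\sum_kb_k$. We now use the lower triangular Cholesky frame. Write $v=v^\parallel+v^\perp$ for the diagonal and off-diagonal parts in that frame.

**Lemma B.1.** *We have $\rho_i'=V_{ii}$ and $b_k''=\sum_{i\le k<j}V_{ij}^2$. Consequently,*

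$$\sum_i|\rho_i''|\le|v^\perp|^2\le2B'',\qquad\operatorname{Hess}(\xi\cdot\rho)(v,\tilde v)=\sum_{i<j}(\xi_i-\xi_j)V_{ij}\tilde V_{ij}$$

*for every $\xi\in\mathbb R^n$.*

*Proof.* For lower triangular $L$, we have $b_k(Le^{rV}L^\top)=b_k(LL^\top)+b_k(e^{rV})$. Expand the last term to second order. ∎

Let $y(r)$, $0\le r\le1$, be the geodesic from $y_0$ to $y_1$, and let $\ell=d(y_0,y_1)$. Write $\Delta A=A(1)-A(0)$ for the increment of any quantity along it. Write $S_g=\Delta(g')$, which is nonnegative for convex $g$.

**Lemma B.2.** *For a test function $g$, set $a_i=\langle\nabla g,\nabla\rho_i\rangle$. Then $|a_i|\le n$, and*

$$S_G\le2\,\Delta a\cdot\Delta\rho+O(n^2)S_B\quad\text{when }g=G,\tag{11}$$

$$|\Delta F\,\Delta g-\Delta(Fa)\cdot\Delta\rho|\lesssim n^{3/2}(S_G+n^2S_B),\tag{12}$$

$$|\langle\Delta Z,\Delta u\rangle|\lesssim(1+\sqrt n\,\ell)S_G,\tag{13}$$

$$\ell\le|\Delta\rho|+2S_B+\sqrt{2S_B}.\tag{14}$$

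*Proof.* The $a_i$ are the diagonal entries of $\nabla g$, so $|a_i|\le n$. For any smooth $A$, we have $|A'(r)-\Delta A|\le\int_0^1|A''|$. In particular,

$$\|\rho'-\Delta\rho\|_1\le2S_B,\qquad|g'-\Delta g|\lesssim S_G,\qquad|u'-\Delta u|\lesssim S_G.\tag{15}$$

(1) **The off-diagonal remainder:** Let $m=g'-a\cdot\rho'=\langle\nabla g,v^\perp\rangle$. Differentiating, and setting $\xi=\rho'(r)$ at the point in question, gives

$$m'=\operatorname{Hess}g(v,v^\perp)-\operatorname{Hess}(\xi\cdot\rho)(v,\nabla g)-a\cdot\rho''.$$

Both $\pm\operatorname{Hess}g$ are bounded by a constant multiple of $\operatorname{Hess}G$. By Lemma A.1(a), the first term is therefore $O(\sqrt{nG''}\,|v^\perp|)$.

By Lemma B.1, the second term has absolute value at most $|v^\perp|\,|[v^\parallel,\nabla g]|$. Lemma A.1(d) bounds this commutator by $O(n\sqrt{G''}+n|v^\perp|)$. The third term is at most $2nB''$ in absolute value. Hence

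$$|m|\lesssim n^{3/2}\sqrt{B''},\qquad|m'|\lesssim n\sqrt{G''B''}+nB''.\tag{16}$$

(2) **Proof of (11):** By (16) and Young's inequality, $|m'|\le G''/2+O(n^2)B''$. Using (15), we get

$$S_G=\Delta(a\cdot\rho')+\Delta m\le\Delta a\cdot\Delta\rho+\tfrac12S_G+O(n^2)S_B.$$

Rearranging proves the claim.

(3) **Proof of (12):** By (15) and Lemma A.1(b),

$$\begin{aligned}\Delta F\,\Delta g&=\Delta(Fg')+O(n^{3/2}S_G)\\&=\Delta(Fa)\cdot\Delta\rho+\Delta(Fm)+O(n^{3/2}S_G+n^{5/2}S_B).\end{aligned}$$

Lemma A.1(b) and (16) also give $|(Fm)'|\lesssim n^{3/2}(G''+n^2B'')$. Integrating bounds $\Delta(Fm)$.

(4) **Proof of (13) and (14):** Write

$$\langle\Delta Z,\Delta u\rangle=\int_0^1\langle Z',u'\rangle\,dr+\int_0^1\langle Z',\Delta u-u'\rangle\,dr.$$

Lemma A.1(c) and (15) give (13). For (14), integrate $\ell=|v|\le|\rho'|+\sqrt{2B''}$ and use (15) and Jensen's inequality. ∎

## C. Stability under the Random Tilt

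The minimizer in (2) can jump, particularly when $\alpha<0$. We therefore differentiate the smoothed minimum

$$\varphi^\beta=-\frac1\beta\log\int e^{-\beta U}\,d\mathrm{vol},$$

and let $\beta\to\infty$ afterward. Let $\mu$ be the probability measure with density proportional to $e^{-\beta U}$, and write $\mu(A)=\int A\,d\mu$.

Fix $t$, and restrict $x$ to a compact set. We have

$$\tfrac12d(I,y)-W_t(I)\le U(y)-U(I)\le\tfrac32d(I,y).$$

Volume grows at most exponentially. Hence, for all sufficiently large $\beta$, each moment of $d(I,y)$ under $\mu$ is bounded uniformly in $\beta$ and the parameters. The exponential tails justify the differentiations and integrations by parts below. By Laplace's principle, $\varphi^\beta\to\varphi_t$ pointwise and boundedly.

In this section, $\mathbb E$ averages over $\theta$ and over two points $y_0,y_1$ drawn independently from $\mu$ given $\theta$. The remaining parameters are fixed. If $U$ is perturbed in the direction of a function $g$, then the derivative of $\mu(A)$ is

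$$-\beta\operatorname{Cov}_\mu(A,g)=-\tfrac\beta2\,(\mu\otimes\mu)(\Delta A\,\Delta g).\tag{17}$$

**Lemma C.1.** *For all sufficiently large $\beta$, uniformly in the parameters, every test function satisfies*

$$|\beta\,\mathbb E[\Delta F\,\Delta g]|\lesssim n^7.$$

*If $\alpha=\tau$, then also $|\beta\,\mathbb E\langle\Delta Z,\Delta u\rangle|\lesssim n^{11/2}$.*

The threshold for $\beta$ may depend on the instance. The displayed bounds do not.

*Proof.* (1) **Integrating over the tilt:** Apply (17) with $g=b_k$, and integrate over $\theta_k\in[\kappa,2\kappa]$. This gives

$$|\beta\,\mathbb E[\Delta A\,\Delta b_k]|\le\frac4\kappa\sup_\theta|\mu(A)|.$$

Take $A=a_i$ and $A=Fa_i$, and use $\rho_i=b_i-b_{i-1}$. We obtain

$$|\beta\,\mathbb E[\Delta a\cdot\Delta\rho]|\lesssim n^{7/2},\qquad|\beta\,\mathbb E[\Delta(Fa)\cdot\Delta\rho]|\lesssim n^5.\tag{18}$$

Taking $A=b_k$ shows that $\mathbb E|\Delta\rho|^2\to0$ uniformly as $\beta\to\infty$.

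(2) **Integrating over the manifold:** The function $U$ is Lipschitz. Almost surely,

$$S_U=-\langle\nabla U(y_0),\log_{y_0}y_1\rangle-\langle\nabla U(y_1),\log_{y_1}y_0\rangle.$$

Use $\beta\mu(\langle\nabla U,X\rangle)=\mu(\operatorname{div}X)$ with the fields $X=-\log_{y_0}y_1$ and $X=-\ell\log_{y_0}y_1$. By (1),

$$\beta\,\mathbb ES_U=2\,\mathbb E\operatorname{tr}H_{y_0}(y_1)\le2N(1+\mathbb E\ell),\tag{19}$$

$$\beta\,\mathbb E[\ell S_U]\le2\,\mathbb E\big[\ell\,(1+N(1+\ell))\big].\tag{20}$$

(3) **Closing the estimates:** The functions $W_t$ and $b_k$ are convex. Lemma A.1(c) therefore gives $S_U\ge\kappa S_B-O(\tau)S_G$. On the other hand, (11) and (18) give

$$\beta\,\mathbb ES_G\lesssim n^{7/2}+n^2\beta\,\mathbb ES_B.$$

Since $\tau n^2/\kappa\le8c_0$, we can combine these with (19) and absorb the $S_B$ term. The result is

$$\beta\,\mathbb ES_B\lesssim n^{7/2}(1+\mathbb E\ell).$$

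The moments of $\ell$ are bounded, so $\mathbb ES_B\to0$. Then (14) and step (1) give $\mathbb E\ell\to0$. Boundedness of the third moment gives $\mathbb E\ell^2\to0$ as well. All these limits are uniform. For large $\beta$, we conclude that

$$\beta\,\mathbb ES_B\lesssim n^{7/2},\qquad\beta\,\mathbb ES_G\lesssim n^{11/2}.\tag{21}$$

The first claim follows from (12), (18), and (21).

(4) **The convex case:** If $\alpha=\tau$, then (10) gives $S_G\le2S_U/\tau$. By (20), $\beta\,\mathbb E[\ell S_G]\to0$ uniformly. The second claim now follows from (13) and (21). ∎

## D. Proof of Theorem 4.1

Let $x(s)$ be a compact unit-speed geodesic segment, and put $w=\dot x$. Identify its tangent spaces by parallel transport, which preserves both laws of $\eta$. Define $\mathcal V^\beta$ and $\Lambda^\beta$ by substituting $\varphi^\beta$ in the second formula of (4) and in (5). Differentiating under the integral gives

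$$\partial_s\varphi^\beta=\alpha\,\mu(F)-\langle\eta,\mu(Z)\rangle.$$

Write $\bar F(\alpha,\eta)=\mathbb E_\theta\mu(F)$, and write $\bar Z(\eta)=\mathbb E_\theta\mu(Z)$ at $\alpha=\tau$. For large $\beta$, equation (17), Lemma C.1, and (1) give

$$|\partial_\alpha\bar F|+|\nabla_\eta\bar F|\lesssim n^7,\qquad|\operatorname{div}_\eta\bar Z|\lesssim n^{11/2},\qquad\langle w,\bar Z\rangle\ge1.$$

(1) **Monotonicity of the field:** By (3),

$$\begin{aligned}\partial_s\langle\mathcal V^\beta,w\rangle&=\frac{N+2}{\varepsilon^2}\,\mathbb E_0\big[\langle\eta,w\rangle\big(\tau\bar F-\langle\eta,\bar Z\rangle\big)\big]\\&=\mathbb E_1\big[\tau\langle\nabla_\eta\bar F,w\rangle-\langle w,\bar Z\rangle-\langle\eta,w\rangle\operatorname{div}_\eta\bar Z\big]\\&\le-1+O(\tau n^7).\end{aligned}$$

This is at most $-\frac12$ when $c_0$ is small.

(2) **Cancellation in the potential:** Again by (3),

$$\partial_s\Lambda^\beta=\tau\,\mathbb E_0\big[\bar F(\tau,\eta)-\bar F(-\tau,0)\big]-\frac{\varepsilon^2}{N+2}\,\mathbb E_1\operatorname{div}_\eta\bar Z.$$

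The two arguments of $\bar F$ differ by $O(\tau)$. Hence $|\partial_s\Lambda^\beta|\lesssim n^7\tau^2$.

(3) **Removing the smoothing:** Integrate both inequalities between any two points of the segment, and let $\beta\to\infty$. Bounded convergence gives $\mathcal V^\beta\to\mathcal V_t$ and $\Lambda^\beta\to\Lambda_t$. Both inequalities pass to the limit, which proves the theorem. ∎
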